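# Non-stationary Online PCA and Spectral Learning without Matrix Projections

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimal dynamic regret can be attained with one projection onto the feasible domain per round. For online principal component analysis (PCA), that projection still diagonalizes a $d\times d$ matrix, although a decision consists of only $k$ vectors. We show that it can be removed. Our algorithm stores $\widetilde O(dk)$ numbers, and each round uses $\widetilde O(k)$ matrix–vector products and $\widetilde O(dk^2)$ further operations. For any instance sequence fixed in advance, with probability $1-\delta$, its regret is
$$O\Big(\sqrt{|I|\,(k+P_I)\log(dT/\delta)}\Big)$$
on every interval $I$, against every sequence of rank-$k$ projections, where $P_I$ is the trace-norm path length of that sequence. This is optimal up to the logarithm, and the same algorithm satisfies a small-loss bound. The result follows from a general reduction: moving matrix comparators can be matched by comparators that are *diagonal* in the frames produced by a noisy Oja iteration with a random complex step size. For linear losses, this reduction also removes the matrix projection on every unitarily invariant norm ball, including the trace-norm and operator-norm balls.

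## 1 Introduction

In online PCA, a learner repeatedly chooses a $k$-dimensional subspace of $\mathbb R^d$ and pays the error of compressing the next instance onto it (Warmuth and Kuzmin, 2008). When the data drift, the learner must follow a moving subspace. Methods used for subspace tracking, such as Oja's rule (Oja, 1982), keep only a $d\times k$ frame. Methods with optimal guarantees against moving comparators keep $d\times d$ matrices and diagonalize one every round. This paper obtains the guarantees of the second kind at the cost of the first, up to logarithmic factors.

### 1.1 Interval Dynamic Regret

Let $\mathcal P_k$ be the set of real rank-$k$ orthogonal projections on $\mathbb R^d$, where $k<d$. In round $t\in[T]$ the learner submits $X_t\in\mathcal P_k$, observes a symmetric matrix $A_t$, and pays
$$f_t(X_t)=\operatorname{tr}\big((\mathbf I-X_t)A_t\big).$$
For an interval $I=[r,s]$ and comparators $U_r,\dots,U_s\in\mathcal P_k$, define
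$$\operatorname{Reg}_I(U)=\sum_{t\in I}\big(f_t(X_t)-f_t(U_t)\big),\qquad P_I=\sum_{t=r+1}^s\|U_t-U_{t-1}\|_*,\qquad F_I=\sum_{t\in I}f_t(U_t),$$
where $\|\cdot\|_*$ is the trace norm. This is the *interval dynamic regret* of Zhang et al. (2020). Constant comparators give strongly adaptive regret (Daniely et al., 2015), and $I=[T]$ gives dynamic regret.

### 1.2 Online Ensembles and the Remaining Projection

Optimal dynamic regret is usually obtained from an ensemble of projected gradient learners (Zhang et al., 2018). Zhao et al. (2025) showed that the whole ensemble needs only one projection per round. For online PCA they obtained $\widetilde O(\sqrt{k|I|})$ strongly adaptive regret, improving on Yuan and Lamperski (2019), and remarked that an extension to interval dynamic regret is feasible. Their method takes $O(d^3)$ time per round and $\widetilde O(d^2)$ memory.

For *static* regret, cheaper methods are known. Allen-Zhu and Li (2017) and Carmon et al. (2019) avoid full diagonalization when $k=1$, but need access to the cumulative matrix. Garber (2019) asked whether Oja's rule itself minimizes regret. Fixed step sizes can fail (arXiv:2612.14446). The closest work to ours, *Nearly Optimal Online PCA with Linear Memory* (arXiv:2612.21107), shows that a random real step size gives nearly optimal static regret for oblivious instances. It also treats rank $k$, and obtains high-probability bounds by aggregating copies. Luo et al. (2026) study Oja's rule on a stream divided into segments with drifting optimal subspaces.

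These results do not give optimal dynamic regret. Restarting a static learner gives a term of order $T^{2/3}P_{[T]}^{1/3}$ for fixed $k$, and interval regret alone does not imply optimal dynamic regret (Wang et al., 2026). Reductions through an enlarged domain bring back the projection, and their surrogate losses are no longer oblivious.

### 1.3 Our Contributions and Techniques

We prove three results.

- **A reduction from matrices to vectors (Theorem 1).** A polylogarithmic number of noisy Oja iterations supply frames in which diagonal comparators match all moving matrix comparators.
- **Online PCA (Theorem 2).** We obtain near-optimal interval dynamic regret, and a small-loss version, in $\widetilde O(dk)$ memory. Neither $P_I$ nor $F_I$ needs to be known.
- **All unitarily invariant norm balls (Theorem 3).** For linear losses, projections onto a $k$-dimensional set of singular values suffice to compete with moving comparators of rank at most $k$.

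**Table 1.** Guarantees for online PCA, with $L=\Theta(\log(dT/\delta))$. The third column counts $d\times d$ eigendecompositions per round.

| Measure | Reference | # Eig | Memory | Regret |
|---|---|---|---|---|
| Static | Nie et al. (2016) | 1 | $O(d^2)$ | $O(\sqrt{kT})$ |
| Static | arXiv:2612.21107 | 0 | linear in $d$ | nearly optimal |
| Adaptive | Zhao et al. (2025) | 1 | $\widetilde O(d^2)$ | $\widetilde O(\sqrt{k\lvert I\rvert})$ |
| Interval dynamic | Theorem 2 | 0 | $O(dkL^2)$ | $O(\sqrt{\lvert I\rvert(k+P_I)L})$ |
| Interval dynamic, small loss | Theorem 2 | 0 | $O(dkL^2)$ | $O(\sqrt{F_I(k+P_I)L}+(k+P_I)L)$ |

The difficulty is that Oja's rule multiplies non-commuting matrices, and the norm of their product carries no direct information about a moving comparator. We replace that norm by a potential $W(z)$: the smallest total one-step growth, at complex step size $z$, that can be achieved by well-conditioned, time-dependent changes of basis. The proof has three steps.

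1. $W$ is subharmonic, and its slope near $z=0$ is at least the gain of any comparator sequence minus a path-length penalty.
2. A maximum-principle argument transfers this slope to a constant fraction of the step sizes at some scale.
3. A tiny amount of noise makes the entire sequence of updates diagonalizable by well-conditioned changes of basis. Hence $W(z)$ is at most what diagonal comparators gain in the algorithm's own frames.

Several ingredients have earlier sources. Randomizing Oja's step and aggregating copies appear in arXiv:2612.21107. Our complex steps are motivated by the multivariate Golden–Thompson inequality of Sutter et al. (2017). Step 1 uses complex interpolation of norms (Wiener and Masani, 1957; Coifman et al., 1982), and adapted changes of basis are familiar for matrix cocycles (Bochi and Navas, 2014). Step 3 uses covariant Lyapunov vectors (Ginelli et al., 2007), and is a time-varying analogue of the Gaussian regularization of a single matrix (Banks et al., 2021).

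### 1.4 Assumptions

**Assumption 1 (oblivious instances).** The sequence $A_1,\dots,A_T$ is arbitrary, but is fixed before the learner draws its randomness.

**Assumption 2 (bounded instances).** Each $A_t$ is real symmetric, and the squares of its $k$ largest singular values sum to at most $1$.

Assumption 2 holds if $\|A_t\|_{\rm F}\le1$, the condition of Zhao et al. (2025). It also covers instances of bounded operator norm after division by $\sqrt k$.

We write $\|\cdot\|$ for the operator or Euclidean norm, and $\langle X,Y\rangle=\operatorname{tr}(X^*Y)$. Singular values $\sigma_i$ and eigenvalues $\lambda_i$ are in decreasing order, and $v^\downarrow$ is the decreasing rearrangement of $v$. A *frame* is a matrix $Q\in\mathbb C^{d\times k}$ with $Q^*Q=\mathbf I$. For every frame, Assumption 2 gives
$$\|\operatorname{diag}(Q^*A_tQ)\|\le\|A_tQ\|_{\rm F}\le1,\qquad|\langle QQ^*,A_t\rangle|\le\sqrt k. \tag{1}$$
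The map $\operatorname{orth}$ returns the orthonormal factor of the QR factorization with positive diagonal. We always write $z=x+\mathrm iy$. For a confidence level $\delta\in(0,1)$, set
$$n=10^6dT,\qquad L=\ln(n/\delta),\qquad B=33\ln n.$$
We count exact arithmetic operations and Gaussian samples, and charge $O(k^3)$ for factorizing a $k\times k$ matrix. Constants are absolute and have not been optimized.

### 1.5 Paper Outline

Section 2 presents the reduction. Section 3 applies it to online PCA, and Section 4 to general spectral domains. Section 5 concludes. All proofs are in the appendices.

## 2 The Reduction Mechanism

### 2.1 A Brief Review of Oja's Rule

Oja's rule updates a frame by $Q_{t+1}=\operatorname{orth}((\mathbf I+zA_t)Q_t)$, classically with a real step $z>0$. This takes $k$ matrix–vector products and $O(dk^2)$ further operations. For $k=1$ and commuting instances, it is a multiplicative-weights update in the common eigenbasis.

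We make two changes. A random complex step handles non-commuting instances. A small perturbation in every round lets the frame recover directions that it has discarded, as sharing weight does in Herbster and Warmuth (1998).

### 2.2 Reducing Matrix Comparators to Diagonal Ones

To cover general spectral domains, we allow a comparator to consist of $J\le k$ layers. Online PCA needs only one.

Fix caps $\alpha_1,\dots,\alpha_J\in[1/(2\sqrt k),1]$. Let $\mathcal V\subseteq\prod_{j=1}^J[0,\alpha_j]^k$ be nonempty, compact and convex, and invariant under permuting the entries of any single block $v^j$. The associated matrix comparators are
$$\mathcal U=\Big\{\big(O^j\operatorname{diag}(v^j)(O^j)^\top\big)_{j\le J}:\ v\in\mathcal V,\ \ O^1,\dots,O^J\text{ real frames}\Big\}.$$
For sequences on $I=[r,s]$, extended by zero at times $r-1$ and $s+1$, put
$$\operatorname{Var}(U)=\sum_j\alpha_j\sum_{t=r}^{s+1}\|U_t^j-U_{t-1}^j\|_*,\qquad\operatorname{Var}(v)=\sum_j\alpha_j\sum_{t=r}^{s+1}\|v_t^j-v_{t-1}^j\|_1.$$

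> **Algorithm 1: Tracker at scale $\lambda$.** Each occurrence of $\Xi$ is a fresh $d\times k$ matrix of independent standard complex Gaussians.
>
> 1. Draw $z=x+\mathrm iy$ uniformly from the rectangle $\lambda\le x\le3\lambda$, $|y|\le7\lambda$.
> 2. For each $j$, set $Q_1^j=\operatorname{orth}([e_1,\dots,e_k]+n^{-12}\Xi)$.
> 3. In round $t$, for each $j$, report $g_t^j=\operatorname{diag}\big((Q_t^j)^*A_tQ_t^j\big)\in\mathbb R^k$ and set
> $$Q_{t+1}^j=\operatorname{orth}\Big(\operatorname{orth}\big((\mathbf I+zA_t/\alpha_j)Q_t^j\big)+n^{-12}\Xi\Big).$$

The *pool* consists of $\lceil10^5L\rceil$ independent trackers for each power of two $\lambda\in[1/(4n),n^3]$. It has $O(L^2)$ members. We write $g_t=(g_t^j)_{j\le J}$.

**Theorem 1.** *Under Assumptions 1 and 2, the following holds with probability at least $1-\delta/4$. For every interval $I$ and every power of two $\eta\in[1/n,n]$, there are a tracker in the pool with $x\ge\eta/2$ and a sequence $v_t\in\mathcal V$ such that, for all sequences $U_t\in\mathcal U$,*
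$$\sum_{t\in I}\langle v_t,g_t\rangle-\frac{4B}\eta\operatorname{Var}(v)\ \ge\ \sum_{t\in I}\sum_j\langle U_t^j,A_t\rangle-\frac{8B}\eta\operatorname{Var}(U)-81\eta J|I|+13xJ|I|. \tag{2}$$

**Remark 1.** The left side of (2) involves only vectors, so a learner has only to choose a tracker and the eigenvalues $v_t$. The penalty on $\operatorname{Var}(v)$ pays for following those eigenvalues. The surplus $13xJ|I|$ pays the second-order costs of both choices.

## 3 Interval Dynamic Regret Minimization for Online PCA

**Base-algorithm.** Take $J=1$, $\alpha_1=1$ and $\mathcal V=\{(1,\dots,1)\}$. Then $\mathcal U=\mathcal P_k$ and $\operatorname{Var}(U)=2k+P_I$. Tracker $c$ proposes the complex projection $Q_tQ_t^*$, whose gain is $Y_{t,c}=\langle Q_tQ_t^*,A_t\rangle$.

**Meta-algorithm.** We use Prod with multiple learning rates (Gaillard et al., 2014) and weight sharing. Given a bound $|Y_{t,c}|\le G$, let $\beta_c=\min\{1/(4G),x_c/G^2\}$, where $x_c$ is the real part of the step of tracker $c$. Starting from $\omega_{1,c}=1$, set
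$$\pi_{t,c}\propto\beta_c\omega_{t,c},\qquad\bar Y_t=\sum_c\pi_{t,c}Y_{t,c},\qquad\omega_{t+1,c}=\omega_{t,c}\big(1+\beta_c(Y_{t,c}-\bar Y_t)\big)+1. \tag{3}$$

**Rounding.** A complex frame $Q$ is turned into a real decision as follows. The Takagi factorization (Horn and Johnson, 2013) of the $k\times k$ complex symmetric matrix $Q^\top Q$ gives a unitary $Z$ such that $(QZ)^\top(QZ)$ is real diagonal.

Write $QZ=Q'+\mathrm iQ''$. Since also $(QZ)^*(QZ)=\mathbf I$, the $2k$ columns $q_i',q_i''$ are mutually orthogonal, and $\|q_i'\|^2+\|q_i''\|^2=1$. For each $i$, select $q_i'$ with probability $\|q_i'\|^2$ and $q_i''$ otherwise. The projection onto the span of the selected vectors lies in $\mathcal P_k$ and has mean $\operatorname{Re}(QQ^*)$. Its expected gain is therefore $\langle QQ^*,A_t\rangle$.

> **Algorithm 2: Non-stationary online PCA.** In round $t$:
>
> 1. Sample a tracker from $\pi_t$, round its frame, and submit the resulting $X_t$.
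> 2. Observe $A_t$ and update every tracker by Algorithm 1.
> 3. Update $\pi_t$ by (3) with $G=\sqrt k$.

**Theorem 2.** *Algorithm 2 stores $O(dkL^2)$ numbers. Each round uses $O(kL^2)$ products of $A_t$ with a vector and $O(dk^2L^2)$ further operations. Under Assumptions 1 and 2, with probability at least $1-\delta$, simultaneously for all intervals $I$ and all comparators $U_t\in\mathcal P_k$,*
$$\operatorname{Reg}_I(U)\le O\Big(\sqrt{|I|\,(k+P_I)L}\Big). \tag{4}$$
*If every $A_t$ is positive semidefinite, then on the same event*
$$\operatorname{Reg}_I(U)\le O\Big(\sqrt{F_I\,(k+P_I)L}+(k+P_I)L\Big). \tag{5}$$

The usual block construction (compare Zhang et al., 2018) shows that (4) has the right joint dependence on $|I|$, $k$ and $P_I$.

**Proposition 1.** *Let $d\ge2k$ and $0\le P\le2k(T-1)$. For every learner there are fixed positive semidefinite instances with $\|A_t\|_{\rm F}=1$, and comparators with $P_{[T]}\le P$, such that $\mathbb E\operatorname{Reg}_{[T]}(U)\ge\frac17\sqrt{T(k+P)}$.*

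**Remark 2.** For rank-one instances, a round takes $\widetilde O(dk^2)$ time, which is nearly linear in $d$.

**Remark 3.** The rank and the path length enter additively. Exchanging one of the comparator's $k$ directions adds at most $2$ to $P_I$. Also $P_I\le\sqrt{2k}\,P_I^{\rm F}$, where $P_I^{\rm F}$ is the Frobenius path length. So, up to logarithms, (4) is never worse than the bound $\sqrt{|I|(k+\sqrt k\,P_I^{\rm F})}$ of projected gradient ensembles.

## 4 Application to General Spectral Domains

### 4.1 Problem Formulation

Let $\mathcal X\subseteq\mathbb R^{d_1\times d_2}$ be nonempty, compact and convex, and invariant under left and right multiplication by orthogonal matrices. Rescale it to lie in the unit Frobenius ball. Examples include all Schatten-norm and Ky Fan-norm balls.

The losses are $f_t(X)=-\langle C_t,X\rangle$, where the matrices $C_t$ are fixed in advance and $\|C_t\|_{\rm F}\le1$. Fix $k\le\min\{d_1,d_2\}$, and put $d=d_1+d_2$ and
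$$\mathcal K=\{v\in\mathbb R^k:\text{the }d_1\times d_2\text{ diagonal matrix with diagonal }(v,0)\text{ lies in }\mathcal X\}.$$
Projecting onto $\mathcal X$ normally takes a singular value decomposition. Projecting onto $\mathcal K$ is a vector operation. For the operator-norm ball, it is clipping.

### 4.2 Efficient Reduction

Write $\operatorname{Dil}(C)=\begin{pmatrix}0&C\\C^\top&0\end{pmatrix}$. We run the pool on $A_t=\operatorname{Dil}(C_t)/\sqrt2$ with
$$J=1+\lceil\log_4k\rceil,\qquad\alpha_j=2^{-j}\ \ (j<J),\qquad\alpha_J=2^{1-J}.$$
For $w$ in the box $\prod_j[0,\alpha_j]^k$, define
$$\bar w=\sum_j(w^j)^\downarrow,\qquad\psi(w)=\operatorname{dist}(\bar w,\mathcal K),\qquad\mathcal V=\{w:\psi(w)=0\}.$$

**Lemma 1.** *The function $\psi$ is convex on the box. Using sorting and one projection onto $\mathcal K$, one can compute a subgradient $\nabla\psi(w)$ of norm at most $\sqrt J$, and a point $\rho(w)\in\mathcal V$ with $\|w-\rho(w)\|\le\psi(w)$.*

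We learn the eigenvalues with the surrogate-loss idea of Cutkosky and Orabona (2018), which also underlies Zhao et al. (2025). The surrogate domain $\mathcal Y\supseteq\mathcal V$ is the intersection of the box with the unit Euclidean ball. Projection onto $\mathcal Y$ rescales and then clips, and the scale is found by one sort.

> **Algorithm 3: Non-stationary learning on $\mathcal X$.** Each tracker keeps a vector $w_t\in\mathcal Y$, with $w_1=0$. In round $t$:
>
> 1. Tracker $c$ proposes $X_{t,c}$, defined as twice the real part of the upper-right $d_1\times d_2$ block of $\sum_jQ_t^j\operatorname{diag}(\rho(w_t)^j)(Q_t^j)^*$.
> 2. Submit $X_t=\sum_c\pi_{t,c}X_{t,c}$ in factored form.
> 3. Each tracker updates its frames and sets $w_{t+1}=\Pi_{\mathcal Y}\big[w_t+\frac xJ\big(g_t-\sqrt J\,\nabla\psi(w_t)\big)\big]$.
> 4. Update $\pi_t$ by (3) with $Y_{t,c}=\langle\rho(w_t),g_t\rangle$ and $G=1$.

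**Theorem 3.** *Algorithm 3 always plays in $\mathcal X$ and stores $O(dkJL^2)$ numbers. Each round uses $O(kJL^2)$ matrix–vector products with $C_t$ and $C_t^\top$, $O(L^2)$ projections onto $\mathcal K$, and $O(dk^2JL^2)$ further operations. With probability at least $1-\delta$, for all intervals $I$ and all comparators $U_t\in\mathcal X$ of rank at most $k$,*
$$\operatorname{Reg}_I(U)\le O\Big(\log(2k)\sqrt{|I|\,(1+P_I^{\rm F})L}\Big),\qquad P_I^{\rm F}=\sum_{t=r+1}^s\|U_t-U_{t-1}\|_{\rm F}.$$

**Remark 4.** With $k=\min\{d_1,d_2\}$, all comparators are allowed, and the bound matches that of projected gradient ensembles up to logarithms. In that case the theorem replaces singular value decompositions by QR steps. The asymptotic savings arise when $k$ is small.

## 5 Conclusion

For online PCA, adapting to non-stationarity requires neither a matrix projection nor quadratic memory. A small pool of noisy Oja iterations tracks arbitrary moving subspaces at the optimal rate, up to logarithms, and the same mechanism works on every unitarily invariant norm ball.

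The analysis uses obliviousness in an essential way. It does not cover nonlinear convex losses, whose gradients depend on the learner's randomness. In particular, Theorem 3 covers the operator-norm balls that arise in online non-stochastic control, but not the costs of that problem. We also leave open whether $\widetilde O(dk)$ time per round suffices for rank-one instances.

## Appendix A. Omitted Details for the Reduction Mechanism

### A.1 Key Lemmas

**The noise as a linear map.** Consider one tracker. Let $\Gamma_t^j$, for $0\le t\le T$, be independent $d\times d$ standard complex Gaussian matrices, independent of $z$. Put
$$N_t^j=\mathbf I+n^{-12}\Gamma_t^j,\qquad M_t^j(z)=N_t^j(\mathbf I+zA_t/\alpha_j).$$
If a frame $Q$ is independent of $\Gamma$, then $\Gamma Q$ is a fresh standard Gaussian matrix. We may therefore realize Algorithm 1 as $Q_{t+1}^j=\operatorname{orth}(M_t^jQ_t^j)$.

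For non-real $z$, all these matrices are almost surely invertible. Define unitary $\widehat Q_t^j$, and upper triangular $R_t^j$ with positive diagonal, by
$$\widehat Q_1^j=\operatorname{orth}(N_0^j),\qquad M_t^j\widehat Q_t^j=\widehat Q_{t+1}^jR_t^j.$$
The first $k$ columns of $\widehat Q_t^j$ form $Q_t^j$. Define $a_t^j\in\mathbb R^d$ by $a_{t,i}^j=\ln(R_t^j)_{ii}$. Vectors in $\mathbb R^k$ are padded with zeros when paired with $a_t^j$.

Call the noise $N=(N_t^j)$ *small* if $\|N_t^j-\mathbf I\|\le n^{-10}$ for all $t,j$. By Markov's inequality for $\|\Gamma_t^j\|_{\rm F}^2$, this fails with probability at most $J(T+1)d^2/n^4\le1/n$.

Call $(z,N)$ *regular* if $z$ is non-real and the following hold for each layer, whose index we omit.

- **(R1)** There are matrices $S_1,\dots,S_{T+1}$ with $\|S_t^{\pm1}\|\le e^B$ and $S_{t+1}^{-1}M_tS_t=\operatorname{diag}(e^{a_t})$.
- **(R2)** For every interval $I'$ and all $i\le k<l$, we have $\sum_{t\in I'}(a_{t,l}-a_{t,i})\le B$.

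**Lemma 2.** *For each fixed non-real $z$, the probability that $N$ is small and $(z,N)$ is not regular is at most $n^{-2}$.*

**The potential.** Fix $I=[r,s]$ and $\eta\in[1/n,n]$. Set
$$b=8B/\eta,\qquad\theta=n^{-7},\qquad\varepsilon=Jk|I|n^{-10},$$
so that $7\varepsilon/\theta\le1/n$. The best penalized gain of a comparator is the deterministic number
$$\Phi=\max_{U_r,\dots,U_s\in\mathcal U}\Big\{\sum_{t\in I}\sum_j\langle U_t^j,A_t\rangle-b\operatorname{Var}(U)\Big\}.$$
For invertible matrices $M^1,\dots,M^J$, let
$$H\big((M^j)_j\big)=\max_{v\in\mathcal V}\sum_j\alpha_j\sum_{i\le k}(v^j)^\downarrow_i\ln\sigma_i(M^j).$$
For fixed small noise and $x>0$, define
$$W(z)=\min\Big\{\sum_{t\in I}H\Big(\big(G_{t+1}^jM_t^j(z)(G_t^j)^{-1}\big)_j\Big):\ \|(G_t^j)^{\pm1}\|\le e^{bx}\text{ for all }t,j\Big\}. \tag{6}$$
This makes sense outside the finite set of real $z$ at which some $M_t^j(z)$ is singular. At those points, define $W$ by its upper limit.

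**Lemma 3.** *For small noise, $W$ has the following properties.*

*(a) Outside the singular points, $W(z)\le\varepsilon+\sum_{t\in I}H\big((\mathbf I+zA_t/\alpha_j)_j\big)$.*

*(b) $W$ is subharmonic on the half-plane $x>0$.*

*(c) $W(\theta)\ge\theta\Phi-5\varepsilon$.*

*(d) If $(z,N)$ is regular and $x\ge\eta/2$, then some sequence $v_t\in\mathcal V$ satisfies*
$$W(z)\le\sum_{t\in I}\sum_j\alpha_j\langle v_t^j,a_t^j\rangle-\frac{bx}2\operatorname{Var}(v).$$

The next two lemmas carry a slope near the origin over to step sizes that the pool samples.

**Lemma 4.** *Let $u$ be subharmonic on $x>0$. Suppose that $u(z)\le\kappa x+x^2-\varepsilon'$ for some $\varepsilon'>0$, and that $u(\theta)\ge\gamma\theta$. Then there is a point $z_0=x_0+\mathrm iy_0$ with*
$$x_0\ge2\eta/3,\qquad|y_0|\le3x_0,\qquad|z_0|\le\kappa-\gamma+80\eta,$$
*such that on at least half the area of the disc $|z-z_0|\le x_0/24$,*
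$$u(z)/x\ge\gamma-80\eta+14x. \tag{7}$$

**Lemma 5.** *Suppose that for every small noise $N$, a function $u_N$ satisfies the hypotheses of Lemma 4, with deterministic $\kappa,\gamma$ such that $\kappa-\gamma+80\eta\le n^3$. Suppose also that $u_N(z)$ is jointly measurable. Then, with probability at least $1-(\delta/n)^5$, some tracker in the pool has small noise, is regular, has $x\ge\eta/2$, and satisfies (7) for its own $u_N$ and $z$.*

### A.2 Proof of Theorem 1

Fix $I$ and $\eta$. Let $V=J|I|$ and
$$u(z)=\frac{W(z)-2\varepsilon}V+\frac{x^2-y^2}2.$$
This function is subharmonic, because $x^2-y^2$ is harmonic. Away from the singular points it is jointly continuous in $(z,N)$, by Appendix A.4.

For a unit vector $q$, the inequality $\ln(1+h)\le h$ gives
$$\ln\|(\mathbf I+zA_t/\alpha_j)q\|\le\frac{x\,q^*A_tq}{\alpha_j}+\frac{|z|^2\|A_tq\|^2}{2\alpha_j^2}. \tag{8}$$
The right singular vectors of $\mathbf I+zA_t/\alpha_j$ for its $k$ largest singular values form a frame. Apply (8) to them, and use (1) and $0\le v_i^j\le\alpha_j\le1$. Lemma 3(a) then gives
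$$W(z)\le\varepsilon+V\big(x\sqrt k+|z|^2/2\big),\qquad\text{so}\qquad u(z)\le x\sqrt k+x^2-\varepsilon/V.$$

By Lemma 3(c) and $7\varepsilon/\theta\le\eta$, we have $u(\theta)\ge\gamma\theta$ with $\gamma=\Phi/V-\eta$. A constant comparator shows that $\Phi/V\ge-\sqrt k-2kb$. With $\kappa=\sqrt k$, it follows that
$$\kappa-\gamma+80\eta\le2\sqrt k+2kb+81n\le n^3.$$

Take the tracker supplied by Lemma 5, and the sequence $v_t$ supplied by Lemma 3(d). If $q$ is column $i$ of $Q_t^j$, then $a_{t,i}^j\le\ln\|M_t^jq\|$. By (8), (1) and smallness of the noise,
$$W(z)\le x\sum_{t\in I}\langle v_t,g_t\rangle-\frac{bx}2\operatorname{Var}(v)+\frac{V|z|^2}2+\varepsilon.$$
Combining this with (7),
$$\sum_{t\in I}\langle v_t,g_t\rangle-\frac b2\operatorname{Var}(v)\ \ge\ V\Big(\frac{u(z)}x-x\Big)\ \ge\ \Phi-81\eta V+13xV.$$
This is (2) for all comparators at once. There are at most $n^3$ pairs $(I,\eta)$, so a union bound completes the proof. ∎

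### A.3 Proof of Lemma 2

Fix a layer and let $K=n^{16}$. Let $q_t^m$ be column $m$ of $\widehat Q_t$, and define
$$E_t^m=\operatorname{span}(q_t^1,\dots,q_t^m),\qquad F_t^m=(M_T\cdots M_t)^{-1}\operatorname{span}(e_{m+1},\dots,e_d).$$
Consider two families of pairs $(E,F)$ of subspaces:

- the pairs $(E_t^m,F_t^m)$, for $t\le T+1$ and $1\le m<d$;
- for $t\le t'\le T$, the pair with $E=E_t^k$ and $F$ spanned by right singular vectors of $M_{t'}\cdots M_t$ for its $d-k$ smallest singular values.

In each pair, $F$ is determined by $N_t,\dots,N_T$. The space $E$ is the image under $N_{t-1}$ of a subspace determined by earlier noise. So Lemma 6 in Appendix D applies conditionally on all noise other than $N_{t-1}$.

There are at most $n^2$ pairs over all layers. Thus, outside an event of probability $d^2n^{-4}\le n^{-2}$, small noise implies that every pair satisfies
$$\operatorname{dist}(e,F)\ge\|e\|/K\qquad\text{for all }e\in E.$$
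In particular $\mathbb C^d=E\oplus F$, and the projection onto $E$ along $F$ has norm at most $K$.

**Proof of (R1).** Let $\Pi_t^m$ project onto $E_t^m$ along $F_t^m$, with $\Pi_t^0=0$ and $\Pi_t^d=\mathbf I$. The matrix $M_t$ maps both subspaces to their successors, so $M_t\Pi_t^m=\Pi_{t+1}^mM_t$. Let $S_t$ have columns
$$h_t^m=(\mathbf I-\Pi_t^{m-1})q_t^m\in E_t^m\cap F_t^{m-1}.$$
Since $M_tq_t^m-e^{a_{t,m}}q_{t+1}^m\in E_{t+1}^{m-1}$, we obtain $M_th_t^m=e^{a_{t,m}}h_{t+1}^m$. Also $\|S_t\|\le(1+K)\sqrt d\le e^B$.

Now consider $(q_t^m)^*\Pi_t^mh_t^l$. It vanishes for $l>m$, because $h_t^l\in F_t^m$. It vanishes for $l<m$, because $h_t^l\in E_t^{m-1}$. It equals $1$ for $l=m$. Hence row $m$ of $S_t^{-1}$ is $(q_t^m)^*\Pi_t^m$, and $\|S_t^{-1}\|\le K\sqrt d\le e^B$.

**Proof of (R2).** Let $I'=[t,t']$ and $M=M_{t'}\cdots M_t$. Let $(E,F)$ be the corresponding pair of the second family, and let $\Pi$ project onto $E$ along $F$. Triangularity gives
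$$\exp\sum_{\tau\in I'}a_{\tau,m}=\operatorname{dist}(Mq_t^m,ME_t^{m-1}).$$
For $e\in E$ we have $\|Me\|\ge\sigma_k(M)\operatorname{dist}(e,F)\ge\sigma_k(M)\|e\|/K$. So for $m\le k$ the displayed distance is at least $\sigma_k(M)/K$. For $m>k$ it is at most
$$\|M(\mathbf I-\Pi)q_t^m\|\le(1+K)\sigma_{k+1}(M).$$
The ratio of the second bound to the first is at most $K(1+K)\le e^B$. ∎

### A.4 Proof of Lemma 3

Unitary factors do not change singular values. By polar decomposition, we may therefore restrict (6) to $G_t^j=e^{x\Lambda_t^j}$, with $\Lambda_t^j$ Hermitian and $\|\Lambda_t^j\|\le b$. This is a fixed compact parameter set. So the minimum is attained, and is continuous in $(z,N)$ away from the singular points.

**Part (a).** Take $G_t^j=\mathbf I$, and use $\sigma_i(NM)\le\|N\|\sigma_i(M)$.

**Part (b).** For a decreasing nonnegative vector $v$, with $v_{k+1}=0$,
$$\sum_{i\le k}v_i\ln\sigma_i(M)=\sum_{m\le k}(v_m-v_{m+1})\ln\|{\wedge^m}M\|,$$
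where $\wedge^m$ is the exterior power. The logarithm of the norm of a holomorphic matrix function is subharmonic. Along any holomorphic family of invertible matrices, $H$ is thus a continuous supremum of subharmonic functions, and is subharmonic.

Fix a closed disc with centre $z_0$ that lies in the half-plane and avoids the singular points, and fix $\zeta>0$. By uniform continuity, its boundary can be split into finitely many arcs so that, on each arc, a single tuple $(\Lambda_t^j)$ is within $\zeta$ of optimal. This defines piecewise constant functions $\Lambda_t^j(z)$ on the circle.

Apply Lemma 7 to each function $e^{2x\Lambda_t^j(z)}$. We obtain bounded holomorphic functions $G_t^j$ on the open disc, with bounded inverses. Almost everywhere on the circle, $G_t^j$ equals a unitary matrix times $e^{x\Lambda_t^j(z)}$.

The functions $\ln\|(G_t^j)^{\pm1}\|$ are bounded and subharmonic, and so is the objective of (6) evaluated at these $G_t^j$. By dominated convergence, the value of each at $z_0$ is at most the mean of its radial boundary values. This has two consequences.

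- The mean of $bx$ on the circle is $bx_0$, so the matrices $G_t^j(z_0)$ are feasible in (6) at $z_0$.
- Their objective value is at most $\zeta$ plus the mean of $W$ on the circle.

Letting $\zeta\to0$ proves the sub-mean inequality. By (a), $W$ is bounded above near the finitely many singular points, so these are removable (Ransford, 1995, Section 3.6).

**Part (c).** Fix a feasible tuple $\Lambda$, and let $D_t^j=A_t/\alpha_j+\Lambda_{t+1}^j-\Lambda_t^j$. Since $1/\alpha_j+2b\le n^2$ and $\theta=n^{-7}$, expanding the exponentials gives
$$\big\|e^{\theta\Lambda_{t+1}^j}M_t^j(\theta)e^{-\theta\Lambda_t^j}-(\mathbf I+\theta D_t^j)\big\|\le3n^{-10}.$$
By Weyl's inequality and $\ln(1+h)\ge h-h^2$, the logarithm of the $i$-th singular value of the first matrix is at least $\theta\lambda_i(D_t^j)-5n^{-10}$.

Take any sequence $U_t\in\mathcal U$, and use its spectra in the definition of $H$. By Lemma 8(i), the objective of (6) is at least
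$$\theta\sum_{t\in I}\sum_j\big\langle U_t^j,\ A_t+\alpha_j(\Lambda_{t+1}^j-\Lambda_t^j)\big\rangle-5\varepsilon.$$
Summation by parts gives
$$\sum_j\alpha_j\sum_{t\in I}\langle U_t^j,\Lambda_{t+1}^j-\Lambda_t^j\rangle=\sum_j\alpha_j\sum_{t=r}^{s+1}\langle U_{t-1}^j-U_t^j,\Lambda_t^j\rangle\ge-b\operatorname{Var}(U).$$
Maximizing over $U$ proves (c).

**Part (d).** We first pass to diagonal comparators in $\mathbb R^d$, and then move their mass to the first $k$ coordinates.

*Step 1: diagonal comparators.* Let $\widehat{\mathcal V}\subseteq(\mathbb R^d)^J$ be the convex hull of all tuples obtained from elements of $\mathcal V$ by padding each block with zeros and permuting it. By (R1), the matrices $G_t^j=\operatorname{diag}(e^{\xi_t^j})(S_t^j)^{-1}$ are feasible whenever $\|\xi_t^j\|_\infty\le bx-B$. Hence
$$W(z)\le\min_\xi\ \max_{p_r,\dots,p_s\in\widehat{\mathcal V}}\ \sum_{t\in I}\sum_j\alpha_j\langle p_t^j,\ a_t^j+\xi_{t+1}^j-\xi_t^j\rangle.$$
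By the minimax theorem and summation by parts, some sequence $p_t\in\widehat{\mathcal V}$ satisfies
$$W(z)\le\sum_{t\in I}\sum_j\alpha_j\langle p_t^j,a_t^j\rangle-(bx-B)\operatorname{Var}(p). \tag{9}$$

*Step 2: moving the mass.* For $p\in\mathbb R_+^d$, define $v\in\mathbb R^k_+$ by $v_i=\max\{p_i,\ell\}$, with the level $\ell\ge0$ chosen so that $\|v\|_1=\|p\|_1$. Apply this map to each block of $p_t$ to obtain $v_t$.

We claim that $v_t\in\mathcal V$. Write $p_t$ as a convex combination of padded and permuted elements of $\mathcal V$. Let $w\in\mathcal V$ be the same combination of their blockwise decreasing rearrangements. Then $(w^j,0)$ majorizes $p_t^j$.

Suppose that $m$ entries of $v_t^j$ exceed its level. These are entries of $p_t^j$, so the first $m$ partial sums of $(v_t^j)^\downarrow$ are at most those of $w^j$. From index $m$ to $k$, the former partial sums are affine and the latter are concave, and they agree at $k$. Thus $w^j$ majorizes $v_t^j$. By Lemma 8(ii), convexity and blockwise invariance, $v_t\in\mathcal V$.

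The map $p\mapsto v$ is also nonexpansive in $\ell_1$. Indeed, if $p,p'$ have levels $\ell\ge\ell'$, then $v_i'-v_i\le(p_i'-p_i)_+$. Hence
$$\|v'-v\|_1=2\|(v'-v)_+\|_1-\big(\|p'\|_1-\|p\|_1\big)\le\|p'-p\|_1.$$
In particular $\operatorname{Var}(v)\le\operatorname{Var}(p)$.

*Step 3: the cost of moving it.* Fix a layer and let $\Delta=\sum_{t=r}^{s+1}\|p_t-p_{t-1}\|_1$. The nonnegative vectors $(v_{t,i}-p_{t,i})_{i\le k}$ and $(p_{t,l})_{l>k}$ have equal mass. We construct nonnegative matrices $\mu_t$ having these vectors as row and column sums, starting from $\mu_{r-1}=0$.

To obtain $\mu_t$ from $\mu_{t-1}$, scale down the rows that exceed their new targets, and then the columns that do. The remaining row and column deficits have equal totals, so they can be filled by adding a nonnegative matrix.

The mass removed is at most the decrease of the two target vectors. Their total variations sum to at most $2\Delta$, and both start and end at zero. So the total mass removed through time $s+1$ is at most $\Delta$. Since $\mu_{s+1}=0$, the total mass added is also at most $\Delta$.

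By decomposing into level sets, each sequence $t\mapsto\mu_t(i,l)$ is a nonnegative combination of indicators of intervals, with total weight equal to its total increase. Property (R2) therefore gives
$$\sum_{t\in I}\langle p_t-v_t,a_t\rangle=\sum_{i\le k<l}\sum_{t\in I}\mu_t(i,l)\,(a_{t,l}-a_{t,i})\le B\Delta.$$
Sum over layers with weights $\alpha_j$ and substitute into (9). Since $bx\ge4B$, we have $bx-2B\ge bx/2$. Together with $\operatorname{Var}(v)\le\operatorname{Var}(p)$, this proves (d). ∎

### A.5 Proof of Lemma 4

Let $\phi(z)=40|z-\eta|-20x$. This function is $60$-Lipschitz, and satisfies $\phi(\theta)\le40\eta$ and $\phi(z)\ge20|z|-40\eta$. Hence
$$u(z)/x-\phi(z)\le\kappa+40\eta-19|z|-\varepsilon'/x.$$
The left side is upper semicontinuous, and tends to $-\infty$ as $x\to0$ or $|z|\to\infty$. It therefore attains its maximum $m$ at some $z_0$. Evaluating at $\theta$ gives $m\ge\gamma-40\eta$, so $19|z_0|\le\kappa-\gamma+80\eta$.

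The function $e(z)=x(m+\phi(z))-u(z)$ is nonnegative and vanishes at $z_0$. For $z\ne\eta$, the Laplacian of $x\phi$ is
$$40\Big(\frac{3x-2\eta}{|z-\eta|}-1\Big).$$
If this were negative at $z_0$, then $e$ would have negative mean on small circles around $z_0$, which is impossible. So either $z_0=\eta$ or $3x_0-2\eta\ge|z_0-\eta|$. In both cases $x_0\ge2\eta/3$ and $|y_0|\le3x_0$.

On the disc of radius $x_0/24$ around $z_0$, the mean of $x$ is $x_0$ and the mean of $u$ is at least $u(z_0)$. Therefore
$$\operatorname{mean}(e)\le\operatorname{mean}\big(x(\phi(z)-\phi(z_0))\big)\le60x_0^2/24.$$
By Markov's inequality, $e\le5x_0^2\le6x^2$ on at least half the disc. At such points,
$$u(z)/x=m+\phi(z)-e(z)/x\ge(\gamma-40\eta)+(20x-40\eta)-6x.\qquad∎$$

### A.6 Proof of Lemma 5

Fix a small noise $N$, and take the disc of Lemma 4. All its points have $x\ge\eta/2$. Choose the power of two with $\lambda\le23x_0/24<2\lambda$. Then $1/(4n)\le\lambda\le n^3$, and the disc lies in the sampling rectangle of scale $\lambda$. That rectangle has area $28\lambda^2$, and the disc has radius at least $\lambda/23$. So a step drawn at this scale lies in the disc and satisfies (7) with probability at least $\pi/(2\cdot23^2\cdot28)>10^{-4}$.

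The scale found here may depend on $N$, so we sum over scales. Let $p_\lambda$ be the probability that one tracker at scale $\lambda$ has all the required properties. The noise has the same law at every scale and is independent of $z$, and there are at most $n$ scales. Fubini's theorem and Lemma 2 give
$$\sum_\lambda p_\lambda\ge10^{-4}(1-1/n)-n\cdot n^{-2}\ge5\cdot10^{-5}.$$
The trackers are independent, so all of them fail with probability at most $\exp\big(-10^5L\sum_\lambda p_\lambda\big)\le e^{-5L}$. ∎

## Appendix B. Omitted Details for Online PCA

### B.1 Proof of Theorem 2

The resource bounds follow from the size of the pool. Conditionally on the randomness of the trackers, the decisions $X_t$ are independent and have expected gains $\bar Y_t$. We use four events below, each of probability at least $1-\delta/4$.

**Worst-case bound.** If $|I|<L$, then (4) follows from $\operatorname{Reg}_I(U)\le2\sqrt k|I|$. Assume now that $|I|\ge L$.

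Take the tracker $c$ that Theorem 1 supplies for $(I,\eta)$. Lemma 9 with $G=\sqrt k$ gives
$$\sum_{t\in I}(Y_{t,c}-\bar Y_t)\le O\big(\sqrt kL+kL/x\big)+4x|I|.$$
The surplus in (2) absorbs the last term, and $x\ge\eta/2$. By Hoeffding's inequality and a union bound, sampling changes the total gain by $O(\sqrt{k|I|L})$ on every interval. Thus
$$\operatorname{Reg}_I(U)\le O\Big(\frac{(k+P_I)L}\eta+\eta|I|+\sqrt{k|I|L}\Big).$$
Since $P_I\le2k|I|$ and $L\le T$, the value $\sqrt{(k+P_I)L/|I|}$ lies in $[2/n,n/2]$. A power of two $\eta$ within a factor of two of it gives (4).

**Small-loss bound.** Suppose that $0\preceq A_t\preceq\mathbf I$. Fix $I$ and a power of two $\eta\in[1/n,1/80]$. Put
$$V=1+\sum_{t\in I}\operatorname{tr}A_t-\Phi=1+\min_U\{F_I+b(2k+P_I)\},$$
and let
$$u(z)=\frac1V\Big(W(z)-2\varepsilon-\sum_{t\in I}\ln|\det(\mathbf I+zA_t)|\Big).$$
For $x>0$, all singular values of $\mathbf I+zA_t$ are at least $1$. So the subtracted sum is harmonic, $u$ is subharmonic, and Lemma 3(a) gives $u\le-\varepsilon/V$. Lemma 3(c) and $\ln\det(\mathbf I+\theta A_t)\le\theta\operatorname{tr}A_t$ give $u(\theta)\ge-\theta$.

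Apply Lemma 5 with $\kappa=0$ and $\gamma=-1$, and take a union bound over $(I,\eta)$. Let $c$ be the resulting tracker, with losses $\ell_t=\operatorname{tr}A_t-Y_{t,c}\ge0$.

Let $D=(\mathbf I+zA_t)^*(\mathbf I+zA_t)$, and let $Q_\perp$ complete $Q_t$ to a unitary matrix. Jacobi's identity for complementary minors gives
$$\det(Q_t^*DQ_t)=\det D\cdot\det(Q_\perp^*D^{-1}Q_\perp).$$
Moreover, $D^{-1}\preceq(\mathbf I+2xA_t)^{-1}\preceq\mathbf I-2xA_t/(1+2x)$. Using $\ln\det Z\le\operatorname{tr}(Z-\mathbf I)$ for positive definite $Z$, we obtain
$$\sum_{i\le k}a_{t,i}\le n^{-10}+\tfrac12\ln\det(Q_t^*DQ_t)\le n^{-10}+\ln|\det(\mathbf I+zA_t)|-\frac{x\ell_t}{1+2x}.$$
Write $\ell=\sum_{t\in I}\ell_t$. Lemma 3(d) now gives $Vu(z)\le-x\ell/(1+2x)$. With (7) and $80\eta\le1$, this yields
$$\ell\le(1+2x)(1+80\eta-14x)V\le(1+80\eta-10x)V\le2V. \tag{10}$$

Let $\bar\ell_t=\operatorname{tr}A_t-\bar Y_t$ and $\bar\ell=\sum_{t\in I}\bar\ell_t$. Gains lie in $[0,\sqrt k]$ and losses are nonnegative, so $(Y_{t,c}-\bar Y_t)^2\le\sqrt k(\ell_t+\bar\ell_t)$. Since $\beta_c\sqrt k\le\min\{1/4,x\}$, Lemma 9 and (10) give
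$$\bar\ell\le(1+3x)\ell+O(kL/\eta)\le(1+80\eta)V+O(kL/\eta).$$

Finally, apply the multiplicative Chernoff bound to the variables $f_t(X_t)-\min_{X\in\mathcal P_k}f_t(X)\in[0,\sqrt k]$. Simultaneously for all $(I,\eta)$,
$$\sum_{t\in I}f_t(X_t)\le(1+\eta)\bar\ell+O(\sqrt kL/\eta).$$
Every comparator satisfies $V\le1+F_I+b(2k+P_I)$. Therefore
$$\operatorname{Reg}_I(U)\le O\big(\eta F_I+(k+P_I)L/\eta\big).$$
Take the largest power of two $\eta\le\min\{1/80,\sqrt{(k+P_I)L/F_I}\}$. It is at least $1/n$ because $F_I\le dT$, and it gives (5). ∎

### B.2 Proof of Proposition 1

Group the first $2k$ coordinates into pairs. In each round, select one coordinate from each pair uniformly and independently. Let $A_t$ be $k^{-1/2}$ times the projection onto the selected coordinates. Every learner has expected gain at most $\sqrt k/2$ per round.

Let $m=1+\lfloor P/(2k)\rfloor\le T$, and split $[T]$ into $m$ blocks of length at least $T/(2m)$. On each block, let the comparator use the more frequent coordinate of each pair. Its path length is at most $2k(m-1)\le P$.

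By Khintchine's inequality, a sum of $h$ random signs has expected absolute value at least $\sqrt{h/2}$. So the comparator's expected gain is at least $T\sqrt k/2+\sqrt{kmT}/4$. Since $km\ge(k+P)/3$, the expected regret is at least $\sqrt{T(k+P)}/7$. Some fixed realization of the instances attains this value. ∎

## Appendix C. Omitted Details for General Spectral Domains

### C.1 Proof of Lemma 1

The set $\mathcal K$ is compact, convex and invariant under signed permutations. Let $h_{\mathcal K}$ be its support function. Put $p=\Pi_{\mathcal K}[\bar w]$ and $q=\bar w-p$.

By Moreau's decomposition, $p$ and $q$ are the proximal points of $\bar w$ for the indicator of $\mathcal K$ and for $h_{\mathcal K}$, respectively. The vector $\bar w$ is nonnegative and decreasing. So replacing a candidate by the decreasing rearrangement of its absolute values does not increase either proximal objective. By uniqueness, $p$ and $q$ are both nonnegative and decreasing.

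In the formula $\psi(w)=\max_{\|e\|\le1}\{\langle e,\bar w\rangle-h_{\mathcal K}(e)\}$, a maximizer is $q/\|q\|$, or $0$ if $q=0$. We may therefore restrict to nonnegative decreasing $e$. For such $e$, the quantity $\langle e,(w^j)^\downarrow\rangle$ is a maximum of linear functions of $w^j$. Hence $\psi$ is convex. A subgradient is obtained by placing the maximizer in each block, in the order of $w^j$. Its norm is at most $\sqrt J$.

Append a zero to each sorted vector, and call the differences of consecutive entries its *gaps*. Each gap of $\bar w$ is the sum of the corresponding gaps of $p$ and $q$, which are nonnegative. Let $\tau_i\in[0,1]$ be the ratio of the $i$-th gap of $p$ to that of $\bar w$, with $0/0=0$.

Multiply the $i$-th gap of each $(w^j)^\downarrow$ by $\tau_i$, and undo the sorting. Call the result $\rho(w)$. Then $0\le\rho(w)\le w$, and the sorted blocks of $\rho(w)$ sum to $p$. So $\rho(w)\in\mathcal V$. In sorted order, the differences $w^j-\rho(w)^j$ are nonnegative and sum to $q$. Therefore $\|w-\rho(w)\|^2\le\|q\|^2=\psi(w)^2$. ∎

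### C.2 Proof of Theorem 3

By Lemma 1, the set $\mathcal V$ meets the requirements of Section 2.2. It lies in $\mathcal Y$, because $\|v\|\le\|\bar v\|\le1$ for $v\in\mathcal V$. The resource bounds follow from the size of the pool. As before, we may assume $|I|\ge L$.

**Feasibility.** Let $v=\rho(w_t)$. For any real matrix $C$, the $k$ largest eigenvalues of $\operatorname{Dil}(C)$ are $\sigma_1(C),\dots,\sigma_k(C)$. By Lemma 8(i) and $\bar v\in\mathcal K$,
$$\langle X_{t,c},C\rangle=\sum_j\big\langle Q_t^j\operatorname{diag}(v^j)(Q_t^j)^*,\operatorname{Dil}(C)\big\rangle\le\sum_{i\le k}\bar v_i\sigma_i(C)\le\max_{X\in\mathcal X}\langle X,C\rangle.$$
Hence $X_{t,c}\in\mathcal X$, and so $X_t\in\mathcal X$. The first equality also shows that $Y_{t,c}=\langle X_{t,c},C_t\rangle/\sqrt2\in[-1,1]$.

**Splitting the comparator into layers.** Define
$$\chi_j(\sigma)=\min\{(\sigma-\alpha_j)_+,\alpha_j\}\quad(j<J),\qquad\chi_J(\sigma)=\min\{\sigma_+,\alpha_J\}.$$
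These functions are nondecreasing and $1$-Lipschitz, and they sum to $\sigma_+$ for $\sigma\le1$. Set $U_t^j=\chi_j(\operatorname{Dil}(U_t))$. Then $(U_t^j)_j\in\mathcal U$ and
$$\sum_j\langle U_t^j,A_t\rangle=\langle U_t,C_t\rangle/\sqrt2.$$
Each $U_t^j$ has rank at most $\alpha_j^{-2}$. For $j<J$ this follows from $\|U_t\|_{\rm F}\le1$, and for $j=J$ from $k\le\alpha_J^{-2}$. By Lemma 8(iii),
$$\alpha_j\|U_t^j-U_{t-1}^j\|_*\le\sqrt2\,\|U_t^j-U_{t-1}^j\|_{\rm F}\le2\|U_t-U_{t-1}\|_{\rm F}.$$
Including the two endpoint terms, the layered sequence has $\operatorname{Var}\le2J(2+P_I^{\rm F})$.

**Base-regret.** The vector $w_t$ performs projected gradient descent with step $x/J$ on the convex losses $-\langle g_t,w\rangle+\sqrt J\psi(w)$. Since $\|g_t\|\le\sqrt J$, the subgradients used have norm at most $2J$. Lemma 1 gives $Y_{t,c}\ge\langle g_t,w_t\rangle-\sqrt J\psi(w_t)$. So for any $v_t\in\mathcal V$,
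$$\langle v_t,g_t\rangle-Y_{t,c}\le\frac J{2x}\big(\|w_t-v_t\|^2-\|w_{t+1}-v_t\|^2\big)+2xJ.$$
Expand the squares and sum by parts, using $\|w_r\|\le1$ and $\|w_t^j\|_\infty\le\alpha_j$. This gives
$$\sum_{t\in I}\big(\langle v_t,g_t\rangle-Y_{t,c}\big)\le\frac Jx\Big(\frac12+\operatorname{Var}(v)\Big)+2xJ|I|.$$

**Combining the bounds.** Take the tracker and the sequence $v_t$ from Theorem 1. Since $J/x\le2J/\eta\le4B/\eta$, the penalty in (2) absorbs the term in $\operatorname{Var}(v)$. By Lemma 9, the meta-regret is at most $O(L+L/\eta)+4x|I|$. The surplus $13xJ|I|$ absorbs both terms that grow with $x$. Thus
$$\operatorname{Reg}_I(U)\le O\Big(\frac{JL(1+P_I^{\rm F})}\eta+\eta J|I|+L\Big).$$
The value $\sqrt{L(1+P_I^{\rm F})/|I|}$ lies in $[2/n,n/2]$. A power of two $\eta$ within a factor of two of it proves the theorem. ∎

## Appendix D. Useful Lemmas

The first lemma is a standard smoothed-analysis estimate (compare Sankar et al., 2006).

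**Lemma 6.** *Let $E,F\subseteq\mathbb C^d$ be fixed subspaces of dimensions $m$ and $d-m$. Let $N=\mathbf I+n^{-12}\Gamma$, with $\Gamma$ standard complex Gaussian. With probability at least $1-d^2n^{-6}$, every $e\in E$ satisfies $\operatorname{dist}(Ne,F)\ge n^{-15}\|e\|$.*

*Proof.* Let $Q$ and $Z$ be orthonormal bases of $E$ and $F^\perp$. Then $Z^*NQ$ is a fixed $m\times m$ matrix plus $n^{-12}$ times a standard Gaussian matrix. If its least singular value is below $n^{-15}$, then some column lies within $\sqrt m\,n^{-15}$ of the span of the others. Condition on those others, and consider the component of this column along a unit normal to their span. A standard complex Gaussian has density at most $1/\pi$, so this event has probability at most $mn^{-6}$. Sum over the columns. ∎

**Lemma 7 (spectral factorization; Wiener and Masani, 1957).** *Let $D$ be a measurable Hermitian matrix function on a circle, with $c\mathbf I\preceq D\preceq C\mathbf I$ for constants $0<c\le C$. There is a bounded holomorphic matrix function $G$ on the enclosed disc, with bounded holomorphic inverse, whose radial limits satisfy $G^*G=D$ almost everywhere.*

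Here $G$ is the outer factor of $D$. Both $G$ and $G^{-1}$ lie in the Smirnov class and have bounded boundary values, so both are bounded.

**Lemma 8 (see Bhatia, 1997).**

*(i) For Hermitian $D$, a frame $Q$ and $v\in\mathbb R_+^k$, we have $\langle Q\operatorname{diag}(v)Q^*,D\rangle\le\sum_{i\le k}v_i^\downarrow\lambda_i(D)$.*

*(ii) If $w$ majorizes $v$, then $v$ is a convex combination of permutations of $w$.*

*(iii) If $\chi:\mathbb R\to\mathbb R$ is $1$-Lipschitz and $D,D'$ are Hermitian, then $\|\chi(D)-\chi(D')\|_{\rm F}\le\|D-D'\|_{\rm F}$.*

**Lemma 9.** *With $m$ trackers, the update (3) satisfies, for every interval $I$ and every tracker $c$,*
$$\sum_{t\in I}(Y_{t,c}-\bar Y_t)\le\frac{\ln(m(T+1))}{\beta_c}+\beta_c\sum_{t\in I}(Y_{t,c}-\bar Y_t)^2.$$

*Proof.* The choice of $\pi_t$ gives $\sum_c\beta_c\omega_{t,c}(Y_{t,c}-\bar Y_t)=0$, so $\sum_c\omega_{t,c}=mt$. Since $|\beta_c(Y_{t,c}-\bar Y_t)|\le1/2$, every weight is at least $1$. Therefore
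$$\prod_{t\in I}\big(1+\beta_c(Y_{t,c}-\bar Y_t)\big)\le\omega_{s+1,c}\le m(T+1).$$
Take logarithms, and use $\ln(1+h)\ge h-h^2$ for $|h|\le1/2$. ∎
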